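# Fair Allocation with Arbitrary Sizes and Budgets: The Pseudo-Polynomial Threshold Is One Half

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the allocation of indivisible resources, each with a size and a cost, to tasks, each with a demand and a reference cost. The objective is to minimize the largest ratio of a task's cost to its reference cost. Mukherjee et al. introduced the problem with isolation costs as references and gave a $2+O(\epsilon)$ approximation for unit sizes. We allow arbitrary sizes and arbitrary references. Our main result is an algorithm that meets a $\frac12-\epsilon$ fraction of every demand without exceeding the optimal ratio. For fixed $\epsilon$, its running time is polynomial in the input length and in $\Delta$, the largest ratio between two demands or between two reference costs. Within such a running time, the fraction $\frac12$ is best possible unless P = NP, even for isolation costs. For arbitrary references, under the Exponential Time Hypothesis, it remains best possible when the optimal ratio may be exceeded by a certain constant factor $1+\delta$.**

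***Keywords*—Fair allocation, Mixed packing and covering, Configuration LP, Hardness of approximation**

## I. Introduction

A task that shares a pool of resources usually pays more than it would pay alone, because other tasks take some of the cheap resources. Mukherjee et al. [13] proposed to spread this loss fairly. They call the cheapest way to serve a task alone its *isolation cost*, and they minimize the largest ratio of actual cost to isolation cost. Their model allows resources of different sizes, but their algorithms require unit sizes, since their linear programs otherwise have unbounded integrality gaps.

Different sizes are the normal case in a data center. Tenants also differ in priority and in contracted price, so the cost against which a tenant is measured need not be its isolation cost. We allow both kinds of heterogeneity. Finding any allocation that meets all demands then contains 3-Partition, so demands must be relaxed. We determine by how much, when neither the demands nor the reference costs span a superpolynomial range.

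### A. Problem Definition and System Model

There is a set $\mathcal E$ of $n$ resources and a set $\mathcal P$ of tasks. Resource $i$ has size $s_i$ and cost $c_i$. Task $j$ has demand $D_j$ and *reference cost* $R_j$. All these numbers are positive integers given in binary, and $N$ is the input length. We write $s(S)$ and $c(S)$ for the total size and cost of a set $S$.

An *allocation* gives disjoint sets $S_j\subseteq\mathcal E$ to the tasks. Let $\gamma^*$ be the minimum of $\max_j c(S_j)/R_j$ over allocations with $s(S_j)\ge D_j$ for all $j$. As in [13], we assume that such an allocation exists. An allocation is a *$(\rho,\lambda)$-approximation* if
$$s(S_j)\ge\rho D_j\quad\text{and}\quad c(S_j)\le\lambda\gamma^*R_j\qquad\text{for all } j .$$
The *spread* of the instance is $\Delta=\max_{j,k}\max\{D_j/D_k,\;R_j/R_k\}$.

The problem of [13] is the case $R_j=I_j$, where $I_j=\min\{c(S):s(S)\ge D_j\}$. The knapsack dynamic program computes $I_j$ in $O(nD_j)$ operations.

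### B. Related Work

For unit sizes, Mukherjee et al. [13] give a $(1,2+O(\epsilon))$-approximation. Without costs, covering the demands is machine covering on related machines, which has an approximation scheme [1].

The closest work is that of Chen et al. [5] on the bottleneck multiple knapsack problem. In our terms, this is the case of arbitrary budgets and *equal* demands. They meet a $\frac12-\epsilon$ fraction of the demand within the budgets in polynomial time, and they show that $\frac12+\epsilon$ is NP-hard. Their algorithm sorts the knapsacks by capacity, shifts fractional items along this order, and compensates the first knapsacks with items taken from others. We also use shifting and compensation. With unequal demands, however, the tasks are only partially ordered, and one resource can cover a task entirely while being a small part of another task's set. The configuration LP then has an unbounded gap.

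Up to constant factors in $\rho$, our problem is a special case of the Santa Claus problem, in which each agent has its own additive valuation. That problem has a polynomial-time $n^{\epsilon}$-approximation [4], and under the Almost-Exponential Time Hypothesis it has no polylogarithmic one [2]. We know of no earlier constant-factor guarantee for our problem, even with polynomially bounded numbers.

Several of our tools are standard. The gap example adapts one of Bansal and Sviridenko [3]. We use linear grouping [6] and iterative rounding [10], [11]. Our count of plans across scales is in the spirit of the counting of pattern-avoiding matrices [12]. Merging many equations into few is a known device in lower bounds for integer programming [9].

### C. Our Contributions

1) We give a deterministic $(\frac12-\epsilon,1)$-approximation for arbitrary sizes, costs, demands and reference costs. It runs in time $(N\Delta)^{\mathrm{poly}(1/\epsilon)}$ (Theorem 14). The main step shows that $\mathrm{poly}(1/\epsilon)(1+\log\Delta)$ bits of information about an optimal allocation suffice to repair the configuration LP, however many tasks there are.

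2) Unless P = NP, there is no $(\frac12+\epsilon,1)$-approximation in time $(N\Delta)^{O(1)}$, even for isolation costs (Theorem 1).

3) For arbitrary reference costs, the Exponential Time Hypothesis (ETH) excludes even a $(\frac12+\epsilon,1+\delta)$-approximation in that time, where $\delta>0$ is an absolute constant (Theorem 17).

4) If the demands are within a constant factor of each other, the guarantee in 1) is obtained in time $N^{\mathrm{poly}(1/\epsilon)}$, whatever the reference costs (Theorem 18). This includes the setting of [5].

### D. Organization of the Paper

Section II proves NP-hardness. Section III passes from ratios to budgets and gives the integrality gap. Section IV contains the algorithm, and Section V the lower bound for exceeded budgets. Section VI treats demands of bounded spread, and Section VII lists open questions.

## II. NP-Hardness

For arbitrary reference costs, the next theorem follows from [5]. We show that it holds for the objective of [13]. In both of our reductions, the supposed algorithm is stopped at its time bound and its output is checked. It therefore suffices to recover a solution from its output on yes-instances.

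*Theorem 1:* Fix $0<\epsilon\le\frac12$. Unless P = NP, there is no polynomial-time $(\frac12+\epsilon,1)$-approximation, even if $R_j=I_j$ for all $j$ and all numbers are given in unary.

*Proof:* Numerical Matching with Target Sums is strongly NP-complete [7]. Its input is positive integers $x_j,y_j,t_j$ for $j=1,\dots,m$, with $\sum x_j+\sum y_j=\sum t_j$. The question is whether the $x$'s can be paired with the $y$'s so that the pair sums are the $t$'s.

Let $A$ exceed twice the largest number. Add $A$ to each $x$, $2A$ to each $y$ and $3A$ to each $t$. Now $3A<t_j<4A$, and no target is the sum of two $x$'s or of two $y$'s. Assume $t_1\le\dots\le t_m$. Put $\Gamma=4A$, $S=\lceil m/\epsilon\rceil$, $t_0=D_0=1$, and $D_j=2S-2(m-j)$ for $j\ge1$.

For each number $z$ among the $x$'s and $y$'s, create an *ordinary* resource of size $S$ and cost $\Gamma z$. For $j=0,\dots,m$, create an *anchor* of size $D_j$ and cost $t_j$. There is one main task of demand $D_j$ for each $j\ge1$, and there are $m+1$ tasks of demand 1.

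The tasks of demand 1 have isolation cost 1. For $j\ge 1$, a set costing less than $t_j$ contains no ordinary resource. Apart from anchor 0, it contains at most one anchor, whose index is below $j$. Its size is thus less than $D_j$, so main task $j$ has isolation cost $t_j$.

In a yes-instance, give the pairs to the main tasks and the anchors to the others. This shows $\gamma^*\le\Gamma$. In a $(\frac12+\epsilon,1)$-approximation, the tasks of demand 1 cannot afford ordinary resources, so they take all the anchors. Since $(\frac12+\epsilon)D_j>S$, every main task $j$ takes exactly two ordinary resources, whose numbers sum to at most $t_j$. The totals agree, so every sum equals its target. ■

## III. LP Relaxation and Integrality Gap

A guess $\gamma$ gives task $j$ the *budget* $B_j=\gamma R_j$. The budgets are *feasible* if some allocation meets all demands within them. A *$\rho$-procedure* either returns an allocation with $s(S_j)\ge\rho D_j$ and $c(S_j)\le B_j$ for all $j$, or fails. It may fail only on infeasible budgets.

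*Observation 2:* $O(N)$ calls to a $\rho$-procedure give a $(\rho,1)$-approximation.

*Proof:* Bisect $[0,c(\mathcal E)]$, keeping an allocation for the upper end. A failure at $\gamma$ proves $\gamma<\gamma^*$. Stop when the interval is shorter than $1/R_{\max}^2$. The ratio of the kept allocation is less than $\gamma^*+1/R_{\max}^2$. Both this ratio and $\gamma^*$ have denominator at most $R_{\max}$, so the ratio is at most $\gamma^*$. ■

The *configuration LP* gives each task $j$ a probability distribution on the sets $S$ with $s(S)\ge D_j$ and $c(S)\le B_j$, such that each resource is used with total probability at most 1. Rounding this LP cannot give a constant $\rho$.

*Theorem 3:* For every integer $k\ge2$ there is an instance with budgets whose configuration LP is feasible, while every allocation with $c(S_j)\le kB_j$ for all $j$ gives some task at most a $2/k$ fraction of its demand.

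*Proof:* Let $\Lambda=k^5$. Level $h=1,\dots,k$ has $k^2+k$ resources of size and cost $\Lambda^h$. It has $k^2$ minor tasks of demand and budget $\Lambda^h$, and one major task of demand and budget $k^2\Lambda^h$. There are also $k-1$ wildcard resources of size $k^2\Lambda^k$ and cost 1.

In the LP, a minor task takes a random resource of its level. A major task takes each wildcard with probability $1/k$, and otherwise takes $k^2$ random resources of its level. This is feasible.

In an allocation, the major task of some level $h$ has no wildcard. Tasks of this level cannot afford resources of higher levels, and the lower levels have total size at most $\Lambda^h/k$. If each minor task of level $h$ receives more than $\Lambda^h/k$, then at most $2k-1$ resources of that level remain. The major task then receives at most $2k\Lambda^h$. ■

## IV. LP Rounding Algorithm

In Theorem 3, the LP assembles only a small fraction of a set at each of many incomparable tasks, and these fractions cannot be combined. We prevent this by guessing a *plan*. A plan confines the fractional assembling of sets to chains of comparable tasks and puts a reserve at the front of each chain. Sets can then be rounded in batches and passed along the chain. Since we aim for only half of each demand, an optimal allocation has enough left over to pay for the reserves.

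Throughout, $\epsilon=1/q$ for an integer $q\ge20$, and $M=400q^3$. For each task put
$$a_j=\Big\lfloor\log_{1+\epsilon}\frac{D_j}{D_{\min}}\Big\rfloor,\qquad b_j=\Big\lfloor\log_{1+\epsilon}\frac{B_j}{B_{\min}}\Big\rfloor,\qquad d_j=(1+\epsilon)^{a_j}D_{\min}.$$
We use the rounded demands $d_j$ and the exact budgets $B_j$. Let $L$ be the least power of two exceeding all $a_j$ and $b_j$, so $L=O(1+q\log\Delta)$.

### A. Full Sets and Kits

*Definition 4:* A *request* is a pair $(d,B)$. It *dominates* $(d',B')$ if $d\ge d'$ and $B\le B'$. We identify task $j$ with the request $(d_j,B_j)$. Given $(d,B)$, let $v_i=\min\{s_i/d,\frac12\}$. A set $F$ with $c(F)\le B$ is *full* if $v(F)\ge1$, and *nearly full* if $v(F)\ge1-2\epsilon$.

Both properties pass from a request to every request that it dominates. Relative to $(d,B)$, a resource is *small* if $s_i\le\epsilon d$ and *large* otherwise. The *pieces* of a set are its individual large resources and one further piece, possibly empty, made of all its small resources. The *load* of a family of sets with weights $y_F$ is the vector $\sum_F y_F\mathbf 1_F$.

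*Lemma 5:* A nearly full set splits into three parts, any two of which have total size at least $(\frac12-2\epsilon)d$. For a full set, the bound is $d/2$.

*Proof:* List the resources in any order. Let $F_2$ consist of the resource at which the running sum of $v$ first reaches $\frac12$. Let $F_1$ and $F_3$ be the resources before and after it. Then $v(F_1\cup F_2)\ge\frac12$. Since $v(F_1),v(F_2)\le\frac12$, the other two unions have value at least $v(F)-\frac12$. ■

A kit is a fractional set that we will be able to round at no extra cost.

*Definition 6:* A *kit* for $(d,B)$ consists of any number of *slots* and one *filler*. Each of these has two numbers $\sigma,\kappa\ge0$ and a vector $z\in[0,1]^{\mathcal E}$, subject to the following conditions.

- For a slot, $z$ is a probability distribution on resources with $s_i\ge\sigma$ and $c_i\le\kappa$.
- For the filler, $z$ is supported on small resources, $s\cdot z\ge\sigma$ and $c\cdot z\le\kappa$.
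- The $\sigma$'s sum to at least $(\frac12-3\epsilon)d$, and the $\kappa$'s sum to at most $B$.

The list of numbers is the *pattern* of the kit. The sum of the vectors is its *load*.

*Lemma 7:* Given sets of total weight $M$ that are nearly full for $(d,B)$, we can construct in polynomial time $M$ kits for $(d,B)$ whose total load is at most $\frac45$ of the load of the sets.

*Proof:* Replace each set $F$ by the three unions of two parts from Lemma 5, each of weight $\frac25y_F$. The total weight becomes $\frac65M$, and the load is multiplied by $\frac45$. Shrink each new set to a minimal subset of size at least $(\frac12-2\epsilon)d$. It then has at most $q$ pieces.

The *rounded size* of a piece is its size, capped at $d$ and rounded down to a multiple of $\epsilon^2d$. The rounded sizes in a set sum to at least $(\frac12-3\epsilon)d$. Classify the pieces by rounded size and by whether they are large resources. There are at most $3q^2$ classes.

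Each piece carries the weight of its set. Sort each class by nondecreasing cost and cut it into groups of weight $w=12q$, the last possibly lighter. By splitting sets into copies, we may assume that no piece straddles a cut. There are at most $\frac65Mq/w+3q^2=M/10+3q^2$ groups. Delete every set that has a piece in the first group of a class. This removes weight at most $3q^2w=36q^3$.

Consider the LP that maximizes the total weight of the remaining sets, subject to each group having weight at most $w$. The current weights are feasible. An optimal vertex has at most as many nonzero coordinates as there are groups. Rounding it down gives a multiset of at least
$$\tfrac65M-36q^3-M/10-3q^2\ge M$$
sets. Keep $M$ of them.

In each kept set, replace every piece by the weighted average of the pieces in the preceding group of its class. Let $\sigma$ be the rounded size and $\kappa$ the cost of the replaced piece. Large resources become slots and the remaining piece becomes the filler, so we obtain a kit. Each average is used at most $w$ times and has $1/w$ of the load of its group. ■

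A *unit cell* is the set of tasks with a given pair $(a_j,b_j)=(a,b)$. Its *corner* is the request $(d,B)=((1+\epsilon)^aD_{\min},(1+\epsilon)^bB_{\min})$, which dominates all its tasks. A pattern for the corner is *standard* if it has fewer than $q$ slots, every $\sigma$ is a multiple of $\epsilon^2d$ in $[0,d]$, and every $\kappa$ is a multiple of $\epsilon^2B$. There are $q^{O(q)}$ standard patterns.

Resource $i$ *suits* task $j$ if $s_i\ge(\frac12-\epsilon)d_j$ and $c_i\le B_j$. For the analysis, suppose that the budgets are feasible, and fix an allocation $(O_j)$ that shows it. Task $j$ is *composite* if no resource of $O_j$ suits it. In that case all resources of $O_j$ have size below $(\frac12-\epsilon)d_j$, so $O_j$ is full for $j$. A composite task $j$ is a *donor* for $(d,B)$ if $d_j\ge d$ and $qB_j\le B$.

*Observation 8:* For each composite task $j$, the set $O_j$ splits into a *core* and a *leftover* with the following properties.

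(a) The indicator vector of the core is the load of a kit, with a standard pattern, for the corner of the unit cell of $j$.

(b) The union of the leftovers of any $q$ donors for a request is full for that request.

*Proof:* Remove the most expensive of the three parts in Lemma 5. Let the core be a minimal subset of the remainder with size at least $(\frac12-\epsilon)d_j$. It costs at most $\frac23B_j$. Its size is below $(1-2\epsilon)d_j$, so it has at most $q$ pieces. Round their sizes down and their costs up to the standard multiples for the corner $(d,B)$. The total size falls by at most $\epsilon d$. The total cost is at most $\frac23(1+\epsilon)B+\epsilon B\le B$. This proves (a).

The leftover has size above $2\epsilon d_j$. For a request $(d,B)$ of which $j$ is a donor, the leftover therefore has $v$-value at least $\epsilon$ and cost at most $B/q$. This proves (b). ■

### B. Guessing a Plan

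A *chain* is a sequence of disjoint sets of tasks, called *blocks*, together with an integer *cap* $u\ge1$. Every task of a block must dominate all tasks of later blocks. The *head* of the chain is the request $(\max d_j,\min B_j)$, taken over its tasks.

*Definition 9:* A *plan* is a collection of components with disjoint task sets. There are three kinds.

- A *fed chain* is a chain that will be given a reserve of full sets.
- A *light cell* is a unit cell with a list of fewer than $9(M+1)$ standard patterns.
- A *heavy cell* is a unit cell with a list of $M+1$ standard patterns. We also regard it as a chain with cap 1, whose blocks are its single tasks in nondecreasing order of budget.

*Definition 10:* A plan *fits* $(O_j)$ if the following hold.

(F1) Every composite task lies in a component.

(F2) No block of a fed chain has more composite tasks than the cap.

(F3) A light cell lists the patterns of the cores of all its composite tasks. A heavy cell has at least $9(M+1)$ composite tasks and lists the patterns of the cores of the last $M+1$ of them.

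(F4) Each fed chain has a *reserve*: a family of sets, of total weight $u+M$, that are full for its head and use only leftovers. All reserves together put load at most $\frac18$ on each resource.

There are up to $L^2$ unit cells, so we cannot afford even one bit for each. The next lemma shows that $\mathrm{poly}(q)\,L$ bits suffice.

*Lemma 11:* Without knowing $(O_j)$, we can list $(2\Delta)^{\mathrm{poly}(q)}$ plans, one of which fits $(O_j)$.

*Proof:* We construct a fitting plan from $(O_j)$ and then count the information used.

For $0\le t\le\log_2L$, the *cell* $(\alpha,\beta)$ of level $t$ consists of the tasks with $\lfloor a_j/2^t\rfloor=\alpha$ and $\lfloor b_j/2^t\rfloor=\beta$. We call $\alpha$ its column and $\beta$ its row. It *precedes* the cell $(\alpha',\beta')$ of the same level if $\alpha>\alpha'$ and $\beta+q^2\le\beta'$. For tasks $j$ and $j'$ in these two cells we then have $b_{j'}\ge b_j+q^2$. Since $(1+\epsilon)^{q^2-1}\ge q$,
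$$d_j\ge d_{j'}\quad\text{and}\quad qB_j\le B_{j'}. \tag{1}$$

Put $h_t=16q(t+1)^2$. Suppose that some chains need reserves of total weight $W$, and that at least $Wh_t$ tasks are donors for all their heads. Spread the weight evenly over all unions of $q$ of these donors' leftovers. By Observation 8(b), these sets are full. The load on each leftover resource is at most
$$\frac{Wq}{Wh_t}=\frac1{16(t+1)^2}. \tag{2}$$

We process the levels from the top down. Initially the single top cell is *active*. At level $t$, an active cell with $r$ composite tasks receives one of the following labels:

- *empty*, if $r=0$;
- *dense*, if $r\ge H_t:=2^t(M+1)h_t$;
- *sparse of class* $\lfloor\log_2r\rfloor$, otherwise.

Empty cells are discarded. Every other active cell is either *kept* or put into fed chains, by the two rules below. We apply the rules separately to each residue of the row index modulo $q^2$.

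**Sparse cells.** Fix a class $k$ and a value of $\alpha+\beta$. Order the corresponding cells by increasing row, so that each precedes all later ones. Keep the first $(M+2)h_t$, or all of them if there are fewer. Any remaining cells form the blocks of a fed chain with cap $2^{k+1}$. In that case the kept cells contain at least $2^k(M+2)h_t\ge(2^{k+1}+M)h_t$ composite tasks. By (1) these are donors for the head, and they supply the reserve.

**Dense cells.** Initially all columns are open. Scan the rows in increasing order. Let $Q_1,\dots,Q_p$ be the dense cells of the current row that lie in open columns, in increasing order of column. Keep all of them, and close the columns of $Q_1,\dots,Q_{p-1}$.

When the column of $Q_i$ is closed, take the tasks in the dense cells of that column in later rows. Divide them by the value of $a_j$ into at most $2^t$ fed chains. Each has cap 1, and its blocks are single tasks in nondecreasing order of budget. The cell $Q_{i+1}$ precedes all these cells and has at least $2^t(M+1)h_t$ composite tasks. It supplies the reserves of these chains.

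If $t>0$, the four subcells of each kept cell become active. If $t=0$, each kept cell becomes a light or a heavy cell, according to its number of composite tasks, with the list required by (F3).

The components are disjoint, and (F1)–(F3) hold by construction. A kept cell is called on at most once to supply reserves. By (2), the total load of the reserves is at most $\sum_{t\ge0}1/(16(t+1)^2)<\frac18$, which gives (F4).

It remains to count. Fix a level $t$ and a residue. A kept dense cell either closes its own column or is the last kept dense cell of its row. So at most $2L/2^t$ dense cells are kept. There are fewer than $2L/2^t$ values of $\alpha+\beta$, so at most $(2L/2^t)(1+\log_2H_t)(M+2)h_t$ sparse cells are kept. Hence level $t$ has at most $\mathrm{poly}(q)(t+1)^3L/2^t$ kept cells. A bound of the same form follows for its active cells.

A label takes at most $\mathrm{poly}(q)(t+1)$ bits. The kind and the list of a kept unit cell take $\mathrm{poly}(q)$ bits. These data determine the plan. Since $\sum_t(t+1)^4/2^t$ converges, they amount to $\mathrm{poly}(q)\,L$ bits. We run the construction on all possible values of the data, omitting blocks and chains without tasks. By (1), the result is a plan even when the labels are wrong. ■

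### C. The Linear Program of a Plan

An *owner* is either a task that lies in a chain (fed or heavy) or the head of a fed chain. The LP in Figure 1 has the following nonnegative variables:

- $x_{ij}$, whenever resource $i$ suits task $j$;
- $y_j$, for each task $j$;
- $y_{oF}$, for each owner $o$ and each set $F$ that is full for $o$;
- the vectors of one kit for each listed pattern, subject to the linear conditions of Definition 6.

We write $\ell_i$ for the total load of these listed kits on resource $i$.

| | Constraint | Range |
|---|---|---|
| C1 | $\sum_i x_{ij}+y_j=1$ | all tasks $j$ |
| C2 | $y_j=0$ | tasks in no component |
| C3 | $\sum_F y_{jF}=y_j$ | tasks in chains |
| C4 | $\sum_F y_{oF}=u+M$ | head $o$ of a fed chain with cap $u$ |
| C5 | $\sum_{j\in Q}y_j\le u$ | block $Q$ with cap $u$, or light cell $Q$ with $u$ listed patterns |
| C6 | $\sum_jx_{ij}+\ell_i+\frac45\sum_o\sum_{F\ni i}y_{oF}\le1$ | all resources $i$ |

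Fig. 1. The linear program of a plan.

A *near solution* satisfies the same constraints but may use nearly full sets.

*Lemma 12:* The LP of a fitting plan is feasible. If the LP of a plan from Lemma 11 is feasible, a near solution can be found in time $N^{O(q)}$.

*Proof:* Give each noncomposite task $j$ a suiting resource from $O_j$. Set $y_j=1$ for the composite tasks. Realize the listed patterns by the cores, and satisfy C4 by the reserves.

Each composite task $j$ in a chain takes $O_j$ with weight 1, except for the last $M+1$ composite tasks of a heavy cell. Each of those spreads its weight evenly over the sets $O_k$ of the other composite tasks of the cell. There are at least $8(M+1)$ such tasks, and they dominate it. Thus no set $O_k$ receives weight above $\frac98$ from tasks.

In C6, a resource used by $x$ or by a listed core is used exactly once. Any other resource contributes at most $\frac45(\frac98+\frac18)=1$. So the LP is feasible.

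To find a near solution, consider an owner with request $(d,B)$. A minimal full set has at most $q$ large resources. For each set $G$ of at most $q$ large resources, introduce a weight $y\ge0$ and a vector $z$ on the small resources, with
$$0\le z_i\le y,\qquad y\,c(G)+c\cdot z\le yB,\qquad y\,v(G)+v\cdot z\ge y .$$
This pair stands for all the owner's sets with large part $G$, and its load is $y\mathbf 1_G+z$. We obtain a relaxation of size $N^{O(q)}$, which we solve.

If $y>0$, then $z/y$ lies in the intersection of a unit cube with two halfspaces. Write it as a convex combination of at most $n+1$ vertices of this polytope. Each vertex has at most two fractional coordinates. Rounding them down and adding $G$ gives a nearly full set, and no load increases. ■

### D. Description of the Rounding

*Lemma 13:* From a near solution we can compute an allocation with $s(S_j)\ge(\frac12-5\epsilon)d_j$ and $c(S_j)\le B_j$ for all $j$. The time is polynomial in $N$, $q$, the caps and the size of the solution.

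*Proof:* **Step 1: from sets to kits.** Consider a chain with blocks $Q_1,Q_2,\dots$, and let $Y_k$ be the sum of $y_j$ over its first $k$ blocks. List its weighted sets, starting with those of the head if the chain is fed, and continuing block by block. Cut the list into batches of weight $M$, splitting weights where necessary. Discard an incomplete last batch.

All sets in a batch are nearly full for the request formed by the smallest demand and the largest budget of their owners. Lemma 7 turns the batch into $M$ kits for this request. If the batch ends before $Q_k$ begins, this request dominates every task of $Q_k$.

In a fed chain, the number of kits completed before $Q_k$ is
$$M\big\lfloor(u+M+Y_{k-1})/M\big\rfloor>u+Y_{k-1}\ge Y_k ,$$
by C4 and C5. In a heavy cell we count the listed kits as well, and obtain $M+1+M\lfloor Y_{k-1}/M\rfloor>Y_k$. Going through the blocks in order, we can therefore match each task $j$ fractionally, to extent $y_j$, with kits whose requests dominate it, using no kit to extent above 1. In a light cell, C5 allows the same with the listed kits. By C6 and Lemma 7, the variables $x$ and all the kits together put load at most 1 on each resource.

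**Step 2: from kits to resources.** Form a bipartite graph with tasks, slots and fillers on the left, and resources and kits on the right. Step 1 gives edge values with these properties:

- every task and every slot has total exactly 1;
- every right node has total at most 1;
- every filler satisfies its two inequalities.

Restrict this system to the edges of positive value and move to a vertex. Delete the edges of value 0. Fix the edges of value 1, updating the constraints. Repeat until all remaining values $\xi_e$ lie strictly between 0 and 1.

Suppose that $f>0$ fillers still have edges. Let $p$ be the number of remaining tasks and slots, and let $r$ be the number of remaining right nodes with total exactly 1. At a vertex there are at most $p+r+2f$ edges. Each of the $r$ right nodes has at least two edges, so $\sum_e(1-\xi_e)\ge r$. Hence $\sum_e\xi_e\le p+2f$. The tasks and slots account for exactly $p$, so the remaining edges of some filler have total value at most 2.

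Delete those edges and that filler's constraints, and continue. If its kit is for $(d,B)$, the resources already fixed to the filler have size at least $\sigma-2\epsilon d$ and cost at most $\kappa$.

When no filler has edges, the system is a bipartite matching system, whose vertices are integral. Each task then receives either a suiting resource or the resources of a kit for a dominating request $(d,B)$. The latter have size at least $(\frac12-5\epsilon)d$ and cost at most $B$. ■

### E. Approximation Ratio and Running Time

*Theorem 14:* For every $0<\epsilon<\frac12$, there is a deterministic $(\frac12-\epsilon,1)$-approximation for arbitrary sizes, costs, demands and reference costs that runs in time $(N\Delta)^{\mathrm{poly}(1/\epsilon)}$.

*Proof:* Given budgets, apply Lemma 12 to every plan from Lemma 11. If a near solution is found, round it by Lemma 13. Otherwise fail. When the budgets are feasible, some plan fits, so we do not fail.

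Since $(\frac12-5\epsilon)d_j\ge(\frac12-6\epsilon)D_j$, this is a $(\frac12-6\epsilon)$-procedure. The caps are polynomial in $q$ and $L$, and $L=O(qN)$, so each plan takes time $N^{O(q)}$. The budgets $\gamma R_j$ have the same spread as the reference costs. Rescale $\epsilon$ and apply Observation 2. ■

## V. Hardness When Budgets May Be Exceeded

The instances of Theorem 1 depend on very small differences between costs. We now show that, for arbitrary reference costs, the threshold $\frac12$ survives a constant factor increase of the budgets. By the sparsification lemma [8], ETH implies that 3-SAT with $k$ clauses has no $2^{o(k)}$-time algorithm.

*Definition 15:* A *grid system* has integer variables with range $[0,U]$ and linear equations with coefficients $\pm1$ and integer right-hand sides. Each equation has between one and three distinct variables. Equations come in *twin* pairs $e,\bar e$, each obtained from the other by negating both sides.

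The variables and equations, called *objects*, occupy distinct points of a square grid. Variables lie in even columns and equations in odd columns. An equation is one column and at most $C$ rows away from each of its variables, where $C$ is an absolute constant.

*Lemma 16:* From a 3-CNF formula with $k$ clauses, we can build in polynomial time a grid system that is solvable exactly when the formula is satisfiable. It can have side $O(k^{5/6})$ and $U=2^{O(k^{2/3})}$, or alternatively side $O(k)$ and $U=1$.

*Proof:* For each clause, take fresh variables with the equations $p_1+p_2+p_3=1$, $p_h+r_h=l_h$ and $l_h+\bar l_h=1$, for $h=1,2,3$. These force all values to be 0 or 1, and some $l_h$ to be 1. The variable $l_h$ represents the $h$-th literal. Tie consecutive occurrences of each Boolean variable by a copy equation $l=l'$ or $l=\bar l'$.

Divide the clauses into $\lceil k^{1/3}\rceil$ groups of size $O(k^{2/3})$. For each pair of groups, replace the copy equations between them by one equation. It equates the two numbers whose binary digits are the respective sides of those copy equations. Each group computes its number by Horner's rule, using $z'=z$, $z''=z+z'$ and $z'''=z''+l$ for each digit $l$.

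All values are now $2^{O(k^{2/3})}$. Each group has $O(k^{2/3})$ objects, and each object has $O(1)$ incidences. Call an object a *port* if it is incident to an object of another group. There are $O(k^{2/3})$ ports in total.

Give each group a square box of side $O(k^{2/3})$, and arrange these equal boxes in a square array. The array has side $O(k^{5/6})$. Place the objects of each group at distinct points of the diagonal of its box. Give all ports, over all groups, different offsets along their diagonals. Then no two ports share a row or a column.

Route each incidence horizontally from the variable and then vertically to the equation. A horizontal segment through a given point starts either at the object in the same row and box, or at the port in that row. The same argument applies to the ends of vertical segments. So each point lies on $O(1)$ routes.

At each successive point of a route, place a fresh copy of the variable and an equation tying it to the previous copy. The original equation uses the last copy. Add the twins. Now move each variable from column $a$ to column $2a$. Move each equation to column $2a+1$, where $a$ is the smallest former column of its variables. Finally, stretch the rows by a constant factor to separate the objects.

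For the alternative bounds, use a single group. ■

*Theorem 17:* There is an absolute constant $\delta>0$ such that the following holds for every fixed $0<\epsilon\le\frac12$. With arbitrary reference costs, there is no $(\frac12+\epsilon,1+\delta)$-approximation in time $(N\Delta)^{O(1)}$ unless ETH fails, and none in time $N^{O(1)}$ unless P = NP.

*Proof:* We encode a grid system. Fix an integer $K>2/\epsilon$. Every resource and every task belongs to a column. In column $a$, resources have size $K^a$ and tasks have demand $2K^a$.

**Construction.** For an object $o$, let $\pi(o)=(4C+1)\,\mathrm{col}(o)+4\,\mathrm{row}(o)$. Put $X_o=10^{2\pi(o)+16C+3}$. Choose a member $e$ of each twin pair and put $\omega_e=\omega_{\bar e}=10^{2\pi(e)}$. Within any four consecutive columns, the powers of ten so defined are distinct, apart from $\omega_e=\omega_{\bar e}$. Each object has resource types in its own column, as follows.

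An equation $e$, written $\sum_v m_{ev}x_v=r_e$, has a type $E^0_e$ of cost $X_e$ and a type $E^1_e$ of cost $X_e+\omega_e$. If $e$ has $n_+$ positive and $n_-$ negative coefficients, we supply $n_+U-r_e$ copies of $E_e^0$ and $n_-U+r_e$ copies of $E^1_e$. If either number is negative, the system is unsolvable and we stop.

For a variable $v$, list its equations as $e_1,\dots,e_{2p}$, where $e_{p+h}=\bar e_h$. It has types $A_0,\dots,A_{2p-1}$, with $U$ copies each. Their costs are given by
$$c(A_0)=X_v,\qquad c(A_h)=c(A_{h-1})+m_{e_hv}\,\omega_{e_h}.$$
These costs are distinct. The twins cancel, so the recurrence also holds for $A_{2p}:=A_0$.

Each incidence $(v,e_h)$ has a *link*. Its variable pair is $(A_{h-1},A_h)$. Its equation pair is $(E^0_{e_h},E^1_{e_h})$ if $m_{e_hv}=1$, and the reverse otherwise. The two pairs have the same cost difference and lie in adjacent columns. Call the pair in column $a+1$ $(T,T')$, and the pair in column $a$ $(V,V')$. The link adds to column $a$:

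- $U$ *connectors* $Z$, of cost $c(T)-c(V)=c(T')-c(V')$;
- $U$ tasks of reference cost $c(T)$;
- $U$ tasks of reference cost $c(T')$.

Every cost is a combination of powers of ten with coefficients in $[-2,2]$ and with exponents in a range of bounded length. By the choice of $\pi$ and $X_o$, its leading term is some $X_o$ with coefficient 1. So every cost is a positive integer with at most $\mu$ significant decimal digits, for an absolute constant $\mu$. Put $\theta=10^{-\mu}$ and $\delta=\theta^2/2$.

**Intended allocations.** Suppose that each task of a link takes $\{T\}$ or $\{Z,V\}$, respectively $\{T'\}$ or $\{Z,V'\}$, and that all its connectors are used. Then, for some integer $\xi\in[0,U]$, the link consumes $(\xi,U-\xi)$ copies of its variable pair and $(U-\xi,\xi)$ copies of its equation pair. Every such $\xi$ is possible.

The resources of a variable $v$ are used exactly if and only if all its links have the same value $\xi=x_v$. The resources of an equation are then used exactly if and only if the values $x_v$ satisfy it. So the system is solvable exactly when an intended allocation uses all resources.

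Assume now that the system is solvable, so that $\gamma^*\le1$. We show that every $(\frac12+\epsilon,1+\delta)$-approximation is an intended allocation that uses all resources, up to renaming identical tasks.

**Sizes.** Give a resource of column $a$ the weight $2^a$. Consider a task of column $a$ that has no resource from a higher column and at most one from its own. It receives size at least $2\epsilon K^a$ from lower columns. This has weight at least $2\epsilon K^a(2/K)^{a-1}>2^{a+1}$.

So every task of column $a$ receives weight at least $2^{a+1}$. Equality holds only for one resource of column $a+1$ or two of column $a$. The intended allocation uses all resources and has equality for every task. Hence the approximation does too.

**Costs.** Combinations of at most three costs have coefficients of absolute value at most 6. Such a combination therefore vanishes only if the coefficient of each power of ten vanishes. Each comparison below involves symbols from four consecutive columns, so it can be made symbol by symbol.

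A task of column $a$ has a reference cost $R$ whose only $X$-term is $X_o$, for an object $o$ of column $a+1$. No resource of column $a$ has such a cost. Suppose that the task pays $c+c'>R$, where $c\ge c'$, and $c'=0$ for a single resource. Then $c\ne R$.

Every cost $y$ is a multiple of a power of ten exceeding $\theta y$. If $c>R$, it follows that $c-R>\theta R$. If $c<R$, then $c>R/2$, so $c'>R-c>\theta R/2$. In that case $c$, $c'$ and $R$ are all multiples of a power of ten exceeding $\delta R$. Either way $c+c'>(1+\delta)R$, which is not allowed.

Thus no task pays more than its reference cost. All resources are used, and their total cost equals the total reference cost. So every task pays exactly its reference cost.

A single resource of cost $R$ in column $a+1$ must be the type of $o$ with that cost. Two resources of column $a$ with total cost $R$ must be the connector of a link between $o$ and some object $o'$, together with a type of $o'$. One of $o$ and $o'$ is an equation, and both of its types occur in that link. The types of each object have distinct costs. Hence the two resources are $\{Z,V\}$ or $\{Z,V'\}$ for that link. A link has only $U$ connectors, so after renaming identical tasks, these pairs serve the link's own tasks. The allocation is therefore intended, and it yields a solution of the system.

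**Size of the instance.** With the first system of Lemma 16, both $N$ and $\Delta$ are $2^{O(k^{5/6})}$. Running time $(N\Delta)^{O(1)}$ would then contradict ETH. With the second system, $N$ is polynomial in $k$, which gives NP-hardness. ■

## VI. Demands of Bounded Spread

When the demands are close to each other, plans can be guessed directly, and the spread of the reference costs plays no role.

*Theorem 18:* Let $\Delta_D=D_{\max}/D_{\min}$. A $(\frac12-\epsilon,1)$-approximation can be computed in time $N^{\mathrm{poly}(1/\epsilon)(1+\log\Delta_D)}$.

*Proof:* We only replace Lemma 11. Put $r=16q(M+1)$, and treat each value $a$ of $a_j$ separately. If at most $r$ composite tasks have this value, make their unit cells light or heavy as in (F3).

Otherwise, take the $r$ of them with the smallest budgets, and let $b$ be their largest value of $b_j$. Each unit cell $(a,b')$ with $b'<b+q^2$ that contains a composite task becomes light or heavy. The tasks with $a_j=a$ and $b_j\ge b+q^2$ form one fed chain with cap 1, whose blocks are single tasks in nondecreasing order of budget. The $r$ chosen tasks are donors for its head. By (2) with $t=0$, they supply its reserve with load at most $\frac1{16}$. So the plan fits.

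For each $a$ we guess the value $b$ and at most $r+q^2$ cells with their lists. This gives $(2L)^{\mathrm{poly}(q)}$ choices. There are $O(1+q\log\Delta_D)$ values of $a$, and $L=O(qN)$. Lemmas 12 and 13 apply unchanged. ■

For equal demands, a binary search on the common demand recovers the ratio $\frac12-\epsilon$ of Chen et al. [5], though with a larger running time than theirs.

## VII. Concluding Remarks

For demands and reference costs of polynomial spread, any constant fraction below one half of every demand can be met in polynomial time at the optimal fairness ratio. No constant fraction above one half can, unless P = NP. The exponent of our algorithm is large, so the result locates this threshold without giving a practical method.

Two questions remain open for arbitrary reference costs. One is whether a constant fraction can be guaranteed in time $N^{O(1)}$ for unrestricted $\Delta$. The other is whether Theorem 17 holds with every constant factor in place of $1+\delta$.

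## References

[1] Y. Azar and L. Epstein. Approximation schemes for covering and scheduling on related machines. In *APPROX*, 1998.

[2] Y. Azar, D. Panigrahi, and O. Vardi. Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.

[3] N. Bansal and M. Sviridenko. The Santa Claus problem. In *STOC*, 2006.

[4] D. Chakrabarty, J. Chuzhoy, and S. Khanna. On allocating goods to maximize fairness. In *FOCS*, 2009.

[5] L. Chen, T. Hu, Y. Mao, Y. Chen, L. Mei, A. Zhang, G. Chen, and G. Zhang. Near-tight approximation algorithms for bottleneck multiple knapsack problems. arXiv:2605.05233, 2026.

[6] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica*, 1:349–355, 1981.

[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63:512–530, 2001.

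[9] D. Knop, M. Pilipczuk, and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. In *STACS*, 2019.

[10] L. C. Lau, R. Ravi, and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.

[11] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 46:259–271, 1990.

[12] A. Marcus and G. Tardos. Excluded permutation matrices and the Stanley–Wilf conjecture. *J. Combin. Theory Ser. A*, 107:153–160, 2004.

[13] K. Mukherjee, P. Dutta, G. Raravi, T. Balasubramaniam, K. Dasgupta, and A. Singh. Fair resource allocation for heterogeneous tasks. Xerox Research Center India.
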